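# Delayed Bandits: How Many Intermediate Observations Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esposito et al. (2023) studied $K$-armed bandits in which one of $S$ states is seen right after each action and the loss arrives $d$ rounds later. For horizons $T\ge Sd$, they showed that a regret term $d\sqrt S$ is unavoidable. We determine how far this term can be lowered by looking at the state again during the wait. In our model the state evolves as an unknown Markov chain, the loss is a known function of the final state, and each pending round may be inspected $m$ times. For every fixed $S\ge3$, the minimax regret is $\Theta(\min\{T,\sqrt{KT}+D_m\})$, where $D_0=d$, $D_1=d^{1-1/(2S-2)}$, and $D_m=d^{1-1/S}$ for all $m\ge2$. Thus one follow-up makes the price of delay sublinear, a second improves the exponent, and further ones change only the constant. The gain fades quickly as $S$ grows: once $S\ge\ln d$, even continuous monitoring improves $d\sqrt S$ by at most a factor of order $\sqrt{\ln(Sd)}$.

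## 1 Introduction

A patient whose outcome will be known in a year is usually seen several times before then. A subscriber whose renewal is months away can be surveyed on any day in between. Such *follow-ups* take effort, so a decision maker would like to know how many are worth making and when to make them.

Esposito et al. (2023) analyzed a single, immediate observation. In their model of bandits with intermediate observations (BIO), each of $K$ actions leads to one of $S$ states, possibly through an adversarial mapping. The learner sees the state at once and receives its loss after $d$ rounds. When the losses of the states are stochastic, they obtain regret

$$\widetilde O\Big(\sqrt{KT}+\min\big\{\sqrt{dT},\ d\sqrt S+\sqrt{ST}\big\}\Big)\tag{1}$$

over $T$ rounds. They also prove a lower bound of order $\min\{d\sqrt S,\sqrt{dT}\}$ for $T>d$. The reason is that nothing can be learned about a new state until its first loss arrives.

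We ask how much of this cost remains when the learner can look again. Each action starts a *unit*, such as a patient, whose state evolves as an unknown time-homogeneous Markov chain on the same $S$ states. The loss is a known function $f$ of the state after $d$ steps. The learner may inspect each unit at most $m$ times, at moments it chooses adaptively.

$$\text{Action }A_t\ \xrightarrow{\ \text{seen at once}\ }\ \text{State }X_t(0)\ \xrightarrow{\ d\text{ steps, at most }m\text{ follow-ups}\ }\ \text{Loss }f(X_t(d))$$

Every instance of this model is a BIO instance with stochastic losses, so (1) is the benchmark. For each fixed $S\ge3$ we find the minimax regret up to constant factors, with no logarithmic gap. The rates below are capped at $T$.

| Follow-ups per unit | Minimax regret | Delay term for $S=3$ |
|---|---|---|
| none | $\sqrt{KT}+d$ | $d$ |
| one | $\sqrt{KT}+d^{1-1/(2S-2)}$ | $d^{3/4}$ |
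| two or more, including continuous monitoring | $\sqrt{KT}+d^{1-1/S}$ | $d^{2/3}$ |

For example, with two actions and three states, the largest delay compatible with regret $O(\sqrt T)$ is of order $T^{1/2}$, $T^{2/3}$ and $T^{3/4}$ in the three rows. Follow-ups also give sublinear regret when $T=d$, although no loss then arrives before the last decision.

The constants depend polynomially on $S$, and a separate lower bound covers large $S$. Together these show that, for all $S$ and up to logarithmic factors, the term $d\sqrt S$ in (1) can be replaced by $\sqrt S$ times the delay term of the table, and by nothing smaller.

The exponents have a simple origin. After $n\ll d$ rounds there are $n$ units, all of age at most $n$. A chain that jumps at rate about $1/d$ can hide the better action until jump number $S-1$. A unit gets that far with probability about $(n/d)^{S-1}$, and solving $n(n/d)^{S-1}=1$ gives the last row. With one follow-up, the learner sees only the distribution of the state at each age. A change of size $(n/d)^{S-1}$ can then be masked by a background of size $n/d$. This leaves information $(n/d)^{2S-3}$ per unit and gives the middle row. Most of the work lies in proving that no chain and no sequence of action-state mappings is harder.

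**Related work.** Without intermediate observations, the minimax regret of adversarial bandits with delay $d$ is of order $\sqrt{KT}+\sqrt{dT\ln K}$ (Cesa-Bianchi et al., 2019; Zimmert and Seldin, 2020). Before Esposito et al. (2023), a single intermediate observation was considered by Mann et al. (2019) and Vernade et al. (2020). More recently, Baghi (2026) used a known action-state matrix to reduce the dependence on $K$.

Several papers let feedback accumulate during the delay. Wu and Wager (2022) do so under a proportional hazards model. Zhang et al. (2026) bound the Bayesian regret in a Gaussian model with a known prior. Bar-On and Mansour (2024) bound the adversarial regret by the total inaccuracy of provisional losses. The last two guarantees depend on how informative the early signals are in the given instance. Ours hold for every chain, without mixing or coverage conditions. We know of no earlier result that determines the price of delay as a function of the number of observations.

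Markov models for repeated visits are standard in statistics (Kalbfleisch and Lawless, 1985). Our extrapolation inequalities are in the tradition of the power-sum method of Turán (1984). They are also related to the fact that a phase-type density of order $q$ grows no faster than $t^{q-1}$ (O'Cinneide, 1999; Yao, 2002). We use minimum Hellinger distance estimation (Beran, 1977) and the matrix formula for the affinity of two Markov chains (Kazakos, 1978; see also Daskalakis et al., 2018). Two ideas come from Esposito et al. (2023): feeding optimistic state estimates to a standard bandit algorithm, and building lower bounds from blocks of fresh states.

**Paper structure.** Section 2 defines the model and Section 3 describes the algorithm. Section 4 gives the upper bound, Section 5 the lower bounds, and Section 6 some open questions. The appendices contain the remaining proofs.

## 2 Problem definition

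There are $K\ge2$ actions and a set $\mathcal S=[S]$ of $S\ge3$ states. The learner knows $K$, $S$, the horizon $T$, the delay $d\ge1$, the follow-up budget $m\ge0$, and a column vector $f\in[0,1]^S$. An oblivious adversary chooses a stochastic matrix $P$ on $\mathcal S$ and mappings $s_1,\dots,s_T:[K]\to\mathcal S$. Both are hidden from the learner. Round $t$ proceeds as follows.

1. The learner picks $A_t$ and observes $S_t=s_t(A_t)$. This starts unit $t$, a Markov chain $X_t(0),\dots,X_t(d)$ with $X_t(0)=S_t$, transition matrix $P$, and its own independent randomness.
2. The learner may inspect any units $j$ of *age* $t-j\in\{1,\dots,d-1\}$, and observes $X_j(t-j)$ for each of them. No unit may be inspected more than $m$ times in total.
3. If $t>d$, the final state $X_{t-d}(d)$ is revealed, and with it the loss $f(X_{t-d}(d))$.

A budget $m\ge d-1$ permits continuous monitoring. The vector of expected losses is $\theta=P^df$, and the regret is

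$$R_T=\sum_{t=1}^T\theta(S_t)-\min_{a\in[K]}\sum_{t=1}^T\theta(s_t(a)).$$

The minimax regret is $R^\star_m=\sup_f\inf_{\text{learner}}\sup_{P,(s_t)}\mathbb E[R_T]$. We set $D_0=d$ and, for $m\ge1$,

$$D_m=d^{1-1/\kappa},\qquad \kappa=\begin{cases}2S-2&\text{if }m=1,\\ S&\text{if }m\ge2.\end{cases}$$

Distributions are row vectors, $\delta_x$ is the point mass at $x$, and $\mathbf 1$ is the all-ones column. We write $\Delta(x,y)=\theta(x)-\theta(y)$. The Hellinger distance is $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$ and the affinity is $\operatorname{aff}(\mu,\mu')=\sum_z\sqrt{\mu(z)\mu'(z)}$. They satisfy $H^2=2(1-\operatorname{aff})$ and $\|\mu-\mu'\|_1\le2H(\mu,\mu')$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal, and we have not optimized them.

## 3 Algorithm

Our algorithm, `FollowBIO`, runs a bandit algorithm $\mathcal B$ without any delay on optimistic estimates of the losses. It estimates *differences* of losses relative to the most visited state. Such a shift leaves the regret unchanged and lets every estimate use data from two starting states. Both exponents in our upper bound rely on this.

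**Estimating a difference from young units.** Let $m\ge1$, and fix an integer age limit $u$ with $S\le u<d$. Define

$$h=\lfloor u/S\rfloor,\qquad d=kh+r\ \text{ with }\ 0\le r<h,\qquad\text{so that}\qquad S\le k\le 2Sd/u.\tag{2}$$

A *schedule* is a tuple of ages at which a unit is observed. We use the following set $\mathcal I_u$ of schedules.

- If $m=1$, the single ages $r+jh$ for $0\le j\le S-1$.
- If $m\ge2$, the pairs $(jh,jh+h)$ and $(jh,jh+r)$ for $0\le j\le S-2$.

There are at most $2S$ schedules, and all their ages are at most $u$. Let $\nu_{z,I}(P)$ be the law of the observation under schedule $I$ for a unit that starts at $z$.

Take two states $x\ne y$ and a *group* of $g\ge2S$ units from each. Assign the schedules cyclically within each group, and let $\widehat\nu_{z,I}$ be the resulting empirical distributions. With ties broken by a fixed rule, the estimate of $\Delta(x,y)$ is

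$$\widehat\Delta=(\delta_x-\delta_y)\widehat P^{\,d}f,\qquad \widehat P\in\operatorname*{arg\,min}_{P'\text{ stochastic}}\ \max_{z\in\{x,y\},\,I\in\mathcal I_u}H\big(\widehat\nu_{z,I},\nu_{z,I}(P')\big).\tag{3}$$

**Scheduling the follow-ups.** Let $C_0=2^{16}$, let $n_0$ be the smallest power of two with $n_0\ge4C_0D_m$, and let $\mathcal N=\{n_0,2n_0,4n_0,\dots\}$. For each state, number the units that start there in order of creation. For $n\in\mathcal N$, *batch $n$* of that state consists of its units $n+1,\dots,2n$.

Inside batch $n$, reserve at fixed positions a group of $n^2/(2u)$ units for each $u\in\mathcal N$ with $n\le u<d$. These sizes sum to at most $n$, so the groups can be taken disjoint. The group indexed by $u$ follows the schedules $\mathcal I_u$. Appendix B.4 checks that every group has at least $2S$ units. If $n_0\ge d$, as happens for $m=0$, there are no groups and no follow-ups.

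For $x\ne y$ we obtain two kinds of estimates, each with a bonus.

- For $u\in\mathcal N$ with $n\le u<d$, let $\widehat\Delta_{n,u}(x,y)$ be (3) applied to the corresponding groups of $x$ and $y$. Its bonus is $w_{n,u}=(n_0/n)^{3/2}$.
- Let $\widehat\Delta_{n,d}(x,y)$ be the average loss in batch $n$ of $x$ minus the average loss in batch $n$ of $y$. Its bonus is $w_{n,d}=\sqrt{\ln(S^2T/n)/n}$, in the style of Audibert and Bubeck (2009).

An estimate $\widehat\Delta_{n,u}(x,y)$ of either kind is *ready* in round $t$ if all units of both batches were started by round $t-u-1$. Its data are then available. Because some units are saved for late follow-ups, the estimates for a state keep improving even if the learner stops visiting it.

**Algorithm 1 (`FollowBIO`).** Let $N_t(x)$ count the rounds $j<t$ with $S_j=x$. In each round $t$:

1. Choose $y_t\in\arg\max_xN_t(x)$ and set $\widetilde\Delta_t(y_t)=0$.
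2. For each $x\ne y_t$ with $N_t(x)<3n_0$, set $\widetilde\Delta_t(x)=-1$.
3. For each other $x\ne y_t$, take the largest $n\in\mathcal N$ with $3n\le N_t(x)$, and *select* the ready estimate $\widehat\Delta_{n,u}(x,y_t)$ with the largest $u$. Set $\widetilde\Delta_t(x)=\max\{-1,\widehat\Delta_{n,u}(x,y_t)-w_{n,u}\}$.
4. Play the action $A_t$ proposed by $\mathcal B$, observe $S_t$, and give $\mathcal B$ the loss $(1+\widetilde\Delta_t(S_t))/2\in[0,1]$.
5. Perform the follow-ups that are due.

In step 3 we have $N_t(y_t)\ge N_t(x)\ge3n$, so both batches were fully started by round $t-n-1$. Hence the estimate with $u=\min\{n,d\}$ is always ready.

## 4 Regret Analysis

The main step is deterministic. It says that two chains which look alike under our schedules predict similar loss differences at age $d$.

**Lemma 4.1 (Extrapolation).** *Let $m\ge1$ and $S\le u<d$, let $k$ be as in (2), and let $\Gamma=\sum_{i=0}^{S-3}2^i\binom ki$. For stochastic matrices $P,P'$ and states $x\ne y$, put*

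$$\varepsilon=\max_{z\in\{x,y\},\,I\in\mathcal I_u}H\big(\nu_{z,I}(P),\nu_{z,I}(P')\big).$$

*Then*

$$\big|(\delta_x-\delta_y)(P^d-P'^d)f\big|\le\begin{cases}74\,(Sk)^{3/2}\,\Gamma\,\varepsilon&\text{if }m=1,\\ 3k\sqrt\Gamma\,\varepsilon&\text{if }m\ge2.\end{cases}$$

For fixed $S$, both bounds are of order $k^{(\kappa-1)/2}\varepsilon$. With two follow-ups (Appendix B.1), we split each path at its last visit to $\{x,y\}$, after which it moves among only $S-2$ states. With one follow-up (Appendix B.2), the proof balances two effects. If the chain is nearly frozen over $h$ steps, the observed laws are close to point masses, and the Hellinger distance is very sensitive to changes in them. If it is not, its eigenvalues cannot all cluster at one point of the unit circle, and errors grow more slowly with age.

Lemma 4.1 gives the following guarantee for the estimator (Appendix B.3).

**Lemma 4.2 (Estimation error).** *With age limit $u$ and groups of size $g\ge2S$, the estimate (3) satisfies*

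$$\Big(\mathbb E\big(\widehat\Delta-\Delta(x,y)\big)^4\Big)^{1/2}\le\frac{C_0^S}{g}\Big(\frac du\Big)^{\kappa-1}.$$

We take $\mathcal B$ to be `Tsallis-INF` with importance-weighted estimates.

**Theorem 4.3 (Zimmert and Seldin, 2021, Theorem 1).** *Suppose each loss vector $\ell_t\in[0,1]^K$ is chosen as a function of the past actions and the environment's own randomness. Then `Tsallis-INF` satisfies $\mathbb E\sum_{t\le T}(\ell_t(A_t)-\ell_t(a))=O(\sqrt{KT})$ for every fixed action $a$.*

**Theorem 4.4.** *For every $m\ge0$, `FollowBIO` with `Tsallis-INF` makes at most $\min\{m,2\}$ follow-ups per unit and satisfies*

$$\mathbb E[R_T]=O\big(\sqrt{KT}+\sqrt{ST\ln S}+S\,D_m\big).$$

The proof (Appendix B.4) splits the regret into the regret of $\mathcal B$, the sum of the bonuses, and the amount by which the errors exceed the bonuses. An estimate with age limit $u<d$ is replaced within $u$ rounds, so a bad one does limited damage. This is why no logarithm multiplies $D_m$.

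## 5 Lower Bounds

All bounds in this section allow the follow-ups to be chosen adaptively. The term that does not involve the delay is standard.

**Theorem 5.1.** *For every $m$, $R_m^\star=\Omega(\min\{T,\sqrt{KT}\})$.*

*Proof.* We follow Esposito et al. (2023, Theorem 5.1). With $P=I$, $f(1)=1$ and $f(2)=0$, mappings into $\{1,2\}$ encode any bandit problem with binary losses, and follow-ups reveal nothing new. Such problems force regret $\frac1{20}\min\{T,\sqrt{KT}\}$ (Auer et al., 2002, Theorem 5.1). ∎

The other bounds share one reduction. A *gadget* consists of two stochastic matrices $P^+,P^-$ on $[L]$ and a vector $f\in[0,1]^L$, with *gap*

$$\gamma=\delta_1(P^+)^df-\delta_1(P^-)^df>0.$$

Consider a tester that plays for $n\le d$ rounds. It may start one unit at state $1$ in each round, it inspects each unit at most $m$ times, and it sees no final states. The gadget is *$(n,\epsilon)$-hidden* if, for every such tester, the laws of its transcript under $P^+$ and $P^-$ are within total variation distance $\epsilon$.

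**Lemma 5.2.** *Let $G,n\ge1$ be integers with $GL<S$ and $Gn\le T$. If a gadget with $L$ states and gap $\gamma$ is $\big(n,\frac1{4\sqrt G}\big)$-hidden under budget $m$, then $R_m^\star\ge\gamma n\sqrt G/13$.*

The proof (Appendix C.1) presents $G$ independent copies of the gadget in consecutive blocks of $n$ rounds.

**Any number of follow-ups.** The next bound holds even under continuous monitoring.

**Theorem 5.3.** *For every $m$,*

$$R_m^\star=\Omega\left(\min\left\{T,\ \sqrt{dT},\ d^{1-1/S}\sqrt{1+\frac S{\ln(Sd)}}\right\}\right).$$

The gadget is a slow walk along a path, and the two chains differ only at its far end (Appendix C.2). When $S\ge\ln d$ and $T\ge Sd$, the bound is $\Omega\big(d\sqrt{S/\ln(Sd)}\big)$.

**At most one follow-up.**

**Theorem 5.4.** *We have $R_0^\star=\Omega(\min\{T,d\})$ and*

$$R_1^\star=\Omega\big(S^{-5}\min\{T,\ d^{1-1/(2S-2)}\}\big).$$

For $m=1$, we construct two chains on $S-1$ states in which a single jump can reach every state. Their distributions agree exactly after each of the first $S-2$ jumps, yet their stationary distributions differ (Appendix C.3).

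**Minimax rates.** Since $\sqrt{dT}\ge\min\{T,d\}$, Theorems 4.4, 5.1, 5.3 and 5.4 give the table in the introduction.

**Corollary 5.5.** *For all $K\ge2$, $S\ge3$, $d,T\ge1$ and $m\ge0$,*

$$\Omega(S^{-5})\ \le\ \frac{R_m^\star}{\min\{T,\ \sqrt{KT}+D_m\}}\ \le\ O(S).$$

*For $m\ne1$, the left side can be replaced by $\Omega(1)$.*

**Corollary 5.6.** *Up to factors polylogarithmic in $K,S,d,T$, and with both expressions capped at $T$, the minimax regret $R_m^\star$ lies between*

$$\sqrt{KT}+\min\big\{\sqrt{dT},\ D_m\sqrt S\big\}\qquad\text{and}\qquad\sqrt{KT}+\min\big\{\sqrt{dT},\ D_m\sqrt S+\sqrt{ST}\big\}.$$

*Proof.* If $S\le\ln d$, powers of $S$ are polylogarithmic, and Corollary 5.5 gives both bounds. If $S>\ln d$, then $d/e\le d^{1-1/S}\le D_m\le d$. The lower bound then follows from Theorem 5.3, and the upper bound is (1). ∎

The two expressions differ only in the delay-free term $\sqrt{ST}$ of (1), which we do not study. They match up to logarithms whenever $S\le K$, $S\le\ln d$, or $T\le d^2$.

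**Remark 5.7.** Corollary 5.5 also holds for stochastic action-state mappings. The upper bound follows by conditioning on the mappings. Theorem 5.1 uses i.i.d. mappings. The other lower bounds need only $G=1$, and in that case the mapping of the first block can be kept for all $T$ rounds.

**Remark 5.8.** Any sublinear delay term needs both a known $f$ and a time-homogeneous chain. If $f$ is unknown, take $P=I$. If transitions may depend on age, keep each unit still until its last step. In either case follow-ups reveal nothing, and the argument for $R_0^\star$ applies.

## 6 Future Work

Our bounds identify the exponent of the delay for every $S$ and $m$, but they leave polynomial factors in $S$, or logarithmic factors when $S$ is large. We do not know whether continuous monitoring can achieve the saving of $\sqrt{\ln(Sd)}$ that Theorem 5.3 leaves open. The minimization in (3) is not convex, and we make no claim of computational efficiency. It would also be useful to find the exponents when follow-ups are noisy, or when all units must be inspected at the same ages.

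## A Auxiliary Results

Fix an integer $k\ge1$ and write $\Gamma_q=\sum_{i=0}^q2^i\binom ki$, so that $\Gamma=\Gamma_{S-3}$ in Lemma 4.1. For $q\ge1$, the inequality $\binom kq\le k\binom k{q-1}$ gives $\Gamma_q\le3k\,\Gamma_{q-1}$.

**Lemma A.1.** *Let $A$ be a linear map on a real space of dimension $q\ge1$ whose complex eigenvalues have modulus at most $1$. For each $0\le j\le k$ there are reals $c_0,\dots,c_{q-1}$ with $A^j=\sum_{i<q}c_iA^i$ such that:*

*(a) $\sum_i|c_i|\le\Gamma_{q-1}$;*

*(b) if $q\ge2$ and $|\operatorname{tr}A|\le(1-\beta)q$ for some $\beta\in(0,1]$, then also $\sum_i|c_i|\le3\Gamma_{q-2}/\beta$.*

*Proof.* Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues, with multiplicity. Let $\Phi_n$ be the sum of all monomials of degree $n$ in its arguments, with $\Phi_n=0$ for $n<0$. By Newton's interpolation formula, the remainder of $z^j$ modulo the characteristic polynomial of $A$ is

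$$\sum_{i=0}^{q-1}\Phi_{j-i}(\lambda_1,\dots,\lambda_{i+1})\prod_{l=1}^i(z-\lambda_l).$$

Let $c_0,\dots,c_{q-1}$ be its coefficients. They are real, and they represent $A^j$ by the Cayley–Hamilton theorem. In term $i$, the factor $\Phi_{j-i}$ has $\binom ji\le\binom ki$ monomials, and the coefficients of the product have absolute sum at most $2^i$. This proves (a).

For (b), let $b_j=\Phi_{j-q+1}(\lambda_1,\dots,\lambda_q)$ be the factor in the last term, so that $b_j=0$ for $j\le q-2$. For $j\ge q-1$ and each $l$, separating the monomials that contain $\lambda_l$ gives

$$b_j=\lambda_lb_{j-1}+\Phi_{j-q+1}\big((\lambda_i)_{i\ne l}\big).$$

The last polynomial has $\binom{j-1}{q-2}$ monomials. Averaging the identity over $l$ yields $|b_j|\le(1-\beta)|b_{j-1}|+\binom k{q-2}$, and hence $|b_j|\le\binom k{q-2}/\beta$. Therefore

$$\sum_i|c_i|\le\Gamma_{q-2}+2^{q-1}\binom k{q-2}\Big/\beta\le3\Gamma_{q-2}/\beta.\qquad∎$$

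**Lemma A.2.** *If $\widehat\nu$ is the empirical distribution of $n$ independent samples from a law $\nu$ on $M$ points, then $\mathbb E\,H(\widehat\nu,\nu)^4\le4M^2/n^2$.*

*Proof.* Consider a point with probability $p$ and empirical frequency $\widehat p$. The Chernoff bound and the inequality $\mathrm{kl}(p',p)\ge(\sqrt{p'}-\sqrt p)^2$ give $\mathbb P(|\sqrt{\widehat p}-\sqrt p|\ge t)\le2e^{-nt^2}$. Thus

$$\mathbb E(\sqrt{\widehat p}-\sqrt p)^4\le\int_0^\infty2e^{-n\sqrt t}\,dt=4/n^2.$$

By Cauchy–Schwarz, $H^4$ is at most $M$ times the sum of these $M$ fourth powers. ∎

## B Proofs for the Regret Bound

In B.1 and B.2 we write $Q=P^h$ and $Q'=P'^h$, so that $P^d=Q^kP^r$.

### B.1 Lemma 4.1 with two follow-ups

Define $M(z,z')=\sqrt{Q(z,z')Q'(z,z')}$. This matrix is nonnegative and has row sums at most $1$. Define the nonnegative column vectors

$$\phi_1=\mathbf 1-M\mathbf 1,\qquad\phi_2(z)=1-\operatorname{aff}(\delta_zP^r,\delta_zP'^r).$$

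Let $\phi$ be either of them, and put $J=\{x,y\}$ and $U=\mathcal S\setminus J$.

*Small ages.* Fix $z\in J$ and $j\le S-2$, and let $\mu=\delta_zQ^j$ and $\mu'=\delta_zQ'^j$. Cauchy–Schwarz over paths gives $\delta_zM^j\le\sqrt{\mu\mu'}$ entrywise. Let $I=(jh,jh+h)$ if $\phi=\phi_1$, and let $I=(jh,jh+r)$ if $\phi=\phi_2$. Then

$$\delta_zM^j\phi\le\sum_{z'}\sqrt{\mu(z')\mu'(z')}\,\phi(z')=\operatorname{aff}(\mu,\mu')-\operatorname{aff}\big(\nu_{z,I}(P),\nu_{z,I}(P')\big)\le\frac{\varepsilon^2}2.\tag{4}$$

*Large ages.* For $z\in J$, set $\psi_z(0)=\phi(z)$ and $\psi_z(l)=M_{zU}(M_{UU})^{l-1}\phi_U$ for $l\ge1$, where subscripts denote submatrices. Thus $\psi_z(l)$ is the part of $\delta_zM^l\phi$ contributed by paths that never return to $J$. By (4), $0\le\psi_z(l)\le\varepsilon^2/2$ for $l\le S-2$.

Apply Lemma A.1(a) to $M_{UU}$, with $q=S-2$. For $1\le l\le k$, it expresses $\psi_z(l)$ as a combination of $\psi_z(1),\dots,\psi_z(S-2)$ whose coefficients have absolute sum at most $\Gamma$. Hence $\psi_z(l)\le\Gamma\varepsilon^2/2$ for all $l\le k$. Splitting paths at their last visit to $J$ now gives, for $j\le k$,

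$$\delta_xM^j\phi=\sum_{i=0}^j\sum_{z\in J}M^i(x,z)\,\psi_z(j-i)\le(j+1)\frac{\Gamma\varepsilon^2}2.$$

*Conclusion.* Consider the laws of $(X(0),X(h),\dots,X(kh),X(d))$ under $P$ and $P'$, started at $x$. Their affinity is $\delta_xM^k(\mathbf 1-\phi_2)$. By telescoping, their squared Hellinger distance is

$$2\Big(\sum_{j<k}\delta_xM^j\phi_1+\delta_xM^k\phi_2\Big)\le\frac{(k+1)(k+2)}2\,\Gamma\varepsilon^2\le2k^2\Gamma\varepsilon^2.$$

Since $f\in[0,1]^S$, it follows that $|\delta_x(P^d-P'^d)f|\le k\sqrt{2\Gamma}\,\varepsilon$. The same bound holds for $y$, and $2\sqrt2\le3$. ∎

### B.2 Lemma 4.1 with one follow-up

The left side of the claim is at most $2$, so we may assume $\varepsilon\sqrt k\le1$. Define

$$v_j=(\delta_x-\delta_y)P^{r+jh},\qquad v_j'=(\delta_x-\delta_y)P'^{\,r+jh},\qquad\tau=\max_{0\le j\le S-1}\|v_j-v_j'\|_1,$$

and note that $\tau\le4\varepsilon$. We measure how much the chain moves in $h$ steps by

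$$\rho=S-\operatorname{tr}Q=\sum_z\big(1-Q(z,z)\big)\in[0,S].$$

*Step 1: a small $\rho$ makes $\tau$ small.* We claim that every $\mu=\delta_zP^{r+jh}$ with $j\le S-1$ has an atom of mass at least $1-S\rho$. This is trivial for $\rho\ge1/S$, so suppose $\rho<1/S$.

Since $Q=P^{h-r}P^r$, each entry $Q(z',z')\ge1-\rho$ is a weighted average of column $z'$ of $P^r$. Every column of $P^r$ therefore has an entry of at least $1-\rho>1/2$. A row has at most one such entry, so every row has exactly one. If $P^r(z,z_0)$ is that entry in row $z$, then $\mu(z_0)\ge(1-\rho)^{j+1}\ge1-S\rho$. This proves the claim.

Now take $z\in\{x,y\}$, and put $\mu'=\delta_zP'^{\,r+jh}$ and $\xi=\sqrt{\mu'}-\sqrt\mu$. Then $\|\xi\|_2\le\varepsilon$. The entries of $\mu-\mu'$ sum to zero, so

$$\|\mu-\mu'\|_1\le2\sum_{z'\ne z_0}|\mu(z')-\mu'(z')|\le2\sum_{z'\ne z_0}\Big(2|\xi(z')|\sqrt{\mu(z')}+\xi(z')^2\Big)\le2\big(2\varepsilon\sqrt{S\rho}+\varepsilon^2\big).$$

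Adding the bounds for $x$ and $y$ gives

$$\tau\le4\big(2\varepsilon\sqrt{S\rho}+\varepsilon^2\big).\tag{5}$$

*Step 2: a large $\rho$ slows the growth.* The row vectors with zero sum form a $Q$-invariant space of dimension $S-1$, which contains every $v_j$. The restriction of $Q$ to this space has eigenvalues of modulus at most $1$ and trace $\operatorname{tr}Q-1=S-1-\rho$. Moreover,

$$\frac{|S-1-\rho|}{S-1}\le1-\frac\rho{2S}.$$

This is immediate if $\rho\le S-1$. Otherwise the left side is at most $1/2$ and the right side is at least $1/2$. By both parts of Lemma A.1, for every $j\le k$,

$$v_j=\sum_{i=0}^{S-2}c_iv_i\qquad\text{with}\qquad\sum_i|c_i|\le\min\{3k\Gamma,\ 6S\Gamma/\rho\}\le6S\Gamma\min\{k,1/\rho\},\tag{6}$$

where $1/0=\infty$.

*Step 3: combining the two.* We use the identity

$$v_{j+1}-v_{j+1}'=v_j(Q-Q')+(v_j-v_j')Q'$$

and the fact that multiplication by $Q'$ does not increase the $\ell_1$ norm. For $i\le S-2$, the identity gives $\|v_i(Q-Q')\|_1\le2\tau$. Iterating it, and then applying (6) and (5), gives

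$$\begin{aligned}\|v_k-v_k'\|_1&\le\tau+\sum_{j<k}\|v_j(Q-Q')\|_1\\&\le4\varepsilon+12Sk\Gamma\min\{k,1/\rho\}\,\tau\\&\le4\varepsilon+48Sk\Gamma\big(2\varepsilon\sqrt{Sk}+k\varepsilon^2\big)\ \le\ 148\,(Sk)^{3/2}\Gamma\varepsilon.\end{aligned}$$

Here we used $\sqrt\rho\,\min\{k,1/\rho\}\le\sqrt k$ and $k\varepsilon^2\le\varepsilon\sqrt k$. Finally, $v_k-v_k'=(\delta_x-\delta_y)(P^d-P'^d)$ has zero sum, so $|(v_k-v_k')f|\le\frac12\|v_k-v_k'\|_1$. ∎

### B.3 Proof of Lemma 4.2

Apply Lemma 4.1 with $P'=\widehat P$. The definition of $\widehat P$ and the triangle inequality give $\varepsilon\le2\max_{z,I}H(\widehat\nu_{z,I},\nu_{z,I}(P))$. There are at most $4S$ pairs $(z,I)$. Each has at least $g/(4S)$ samples on at most $S^2$ points. By Lemma A.2,

$$\mathbb E\,\varepsilon^4\le16\cdot4S\cdot\frac{4S^4}{(g/4S)^2}=\Big(\frac{64S^{7/2}}g\Big)^2.$$

Next, (2) gives

$$\Gamma\le(2k/S)^{S-3}\sum_{i\ge0}\binom ki(S/k)^i\le e^S(4d/u)^{S-3}.$$

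Substituting this and $k\le2Sd/u$ into Lemma 4.1 proves the claim with $C_0^S$ replaced by $685\,S^{19/2}(16e^2)^S$ for $m=1$, and by the smaller quantity $36\,S^{11/2}(4e)^S$ for $m\ge2$. For $S\ge3$ we have $685\le9^S$ and $S^{19/2}\le33^S$, and $9\cdot33\cdot16e^2<2^{16}$. ∎

### B.4 Proof of Theorem 4.4

Draw in advance, independently for each state, an i.i.d. sequence of trajectories starting there. Give the $i$-th trajectory to the $i$-th unit that starts in that state. This does not change the law of the game. Each $\widehat\Delta_{n,u}(x,y)$ is now a function of fixed trajectories, and is defined whether or not the algorithm uses it.

*The groups.* Suppose $n_0<d$, since otherwise there are none. Because $\kappa\ge S\ge3$,

$$n_0^\kappa\ge(4C_0)^\kappa d^{\kappa-1}\ge4S\,C_0^S\,d^{\kappa-1}.$$

A group has size $g=n^2/(2u)\ge n_0^2/(2d)\ge n_0^\kappa/(2d^{\kappa-1})\ge2S$. This size is a power of two, hence an integer, and $u\ge g\ge S$. Lemma 4.2 therefore applies. Using $u\ge n_0$, it gives

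$$\Big(\mathbb E\big(\widehat\Delta_{n,u}(x,y)-\Delta(x,y)\big)^4\Big)^{1/2}\le\frac{2C_0^Sd^{\kappa-1}}{n^2u^{\kappa-2}}\le\frac{n_0^3}{S\,n^2u}.\tag{7}$$

*Decomposition.* Define the excess error

$$Z_{n,u}(x,y)=\big(|\widehat\Delta_{n,u}(x,y)-\Delta(x,y)|-w_{n,u}\big)_+,$$

and let $Z_t$ be its sum over the estimates selected in round $t$. Let $w_t(x)$ be $0$, $1$ or the selected bonus, according to whether $x$ is treated in step 1, 2 or 3 of the algorithm. Since $\Delta\in[-1,1]$, for every $x$,

$$-Z_t\le\Delta(x,y_t)-\widetilde\Delta_t(x)\le2w_t(x)+Z_t.$$

Let $a^*$ be a best action, which is deterministic. Subtracting $\theta(y_t)$ from both losses of round $t$ gives

$$R_T\le\sum_t\big(\widetilde\Delta_t(S_t)-\widetilde\Delta_t(s_t(a^*))\big)+2\sum_tw_t(S_t)+2\sum_tZ_t.\tag{8}$$

The vector $a\mapsto(1+\widetilde\Delta_t(s_t(a)))/2$ is determined by the past actions and the trajectories. By Theorem 4.3, the first sum has expectation $O(\sqrt{KT})$.

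*Bonuses.* At most $3Sn_0$ rounds have $N_t(S_t)<3n_0$. For each $x$ and $n$, at most $3n$ rounds have $S_t=x$ and $3n\le N_t(x)<6n$. The bonuses with $u<d$ therefore total at most

$$S\sum_{n\in\mathcal N}3n(n_0/n)^{3/2}\le11Sn_0.$$

For $u=d$, write $N=N_t(S_t)$, so that $n>N/6$. Using $\ln z\le\sqrt z$ with $z=T/(SN)$,

$$w_{n,d}\le\sqrt{\frac{6\ln(6S^2T/N)}N}\le\sqrt{\frac{6\ln(6S^3)}N}+\frac{\sqrt6\,(T/S)^{1/4}}{N^{3/4}}.$$

Each value of $N$ occurs at most once per state, and the numbers of visits sum to $T$. By concavity, these bonuses total at most $2\sqrt{6ST\ln(6S^3)}+4\sqrt{6ST}$.

*Excess errors.* An estimate with $u<d$ is selected in at most $u$ rounds, because the one with index $\min\{2u,d\}$ becomes ready at most $u$ rounds after it. By (7) and the inequality $(z-w)_+\le z^4/w^3$, the contribution of these estimates to $\mathbb E\sum_tZ_t$ is at most

$$S^2\sum_{n\in\mathcal N}\ \sum_{u\in\mathcal N,\,u\ge n}u\cdot\frac{n_0^6}{S^2n^4u^2}\Big(\frac n{n_0}\Big)^{9/2}=\sum_{n\in\mathcal N}\frac{2n_0^{3/2}}{\sqrt n}\le7n_0.$$

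For $u=d$, Hoeffding's inequality gives $\mathbb P(|\widehat\Delta_{n,d}(x,y)-\Delta(x,y)|\ge z)\le2e^{-nz^2}$. Integrating over $z\ge w_{n,d}$,

$$\mathbb E\,Z_{n,d}(x,y)\le\sqrt{\pi/n}\;e^{-nw_{n,d}^2}=\frac{\sqrt{\pi n}}{S^2T}.$$

Each such estimate is selected at most $T$ times, and only $n\le T$ can occur. Summing over pairs of states and over $n\in\mathcal N$ gives at most $7\sqrt T$.

Inserting these bounds in (8), and using $n_0\le8C_0D_m$, proves the theorem. ∎

## C Proofs for the Lower Bounds

### C.1 Proof of Lemma 5.2

Draw independent uniform signs $\sigma_1,\dots,\sigma_G$. Take $G$ disjoint copies of the gadget, and let copy $i$ move according to $P^{\sigma_i}$. Add an absorbing reference state whose loss is the midpoint of $\delta_1(P^+)^df$ and $\delta_1(P^-)^df$. Any remaining states are absorbing, have loss $0$, and are unused. The loss vector does not depend on the signs.

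Split the first $Gn$ rounds into blocks $B_1,\dots,B_G$ of length $n$. In block $i$, action $1$ leads to state $1$ of copy $i$. In all other cases, actions lead to the reference state. Then

$$R_T=\frac\gamma2\Big(\sum_{i=1}^G\sum_{t\in B_i}\sigma_i\,\mathbb 1\{A_t=1\}-n\min\Big\{0,\sum_{i=1}^G\sigma_i\Big\}\Big).$$

Fix $t\in B_i$ and condition on the signs other than $\sigma_i$. Only units started in $B_i$ visit copy $i$. Since $n\le d$, none of their final states is revealed before $A_t$ is chosen. A tester can therefore simulate the learner up to that point, generating all other units itself. Hence $|\mathbb E[\sigma_i\mathbb 1\{A_t=1\}]|\le\frac1{8\sqrt G}$.

The sum $\sum_i\sigma_i$ is symmetric, with second moment $G$ and fourth moment at most $3G^2$. Hölder's inequality gives $\mathbb E|\sum_i\sigma_i|\ge\sqrt{G/3}$. Therefore

$$\mathbb E[R_T]\ge\frac{\gamma n}4\Big(\sqrt{G/3}-\frac{\sqrt G}4\Big)\ge\frac{\gamma n\sqrt G}{13},$$

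and some fixed choice of signs attains at least this value. ∎

### C.2 Proof of Theorem 5.3

*The gadget.* Fix $L\ge2$ and $p\in(0,1]$. At every step a unit's clock rings independently with probability $p$, and the unit can move only at rings. A ring takes state $i<L$ to $i+1$. At state $L$, a ring does nothing under $P^+$ and leads to $L-1$ under $P^-$. Let $f$ be the indicator of state $L$. With $B\sim\operatorname{Bin}(d,p)$, the gap is

$$\gamma=\mathbb P(B\ge L,\ B\equiv L\bmod2).\tag{9}$$

Couple the two chains by giving them the same clocks. A unit's two trajectories agree until its $L$-th ring. By a union bound, the gadget is $(n,\epsilon)$-hidden under every budget, with

$$\epsilon=n\binom nLp^L.\tag{10}$$

*Parameters.* Put $n_1=d^{1-1/S}/30$. If $n_1<1$, then $d<30^{3/2}$, so $\sqrt{dT}=O(\sqrt T)$ and Theorem 5.1 suffices. Assume $n_1\ge1$, which implies $d\ge30$. Set

$$L_0=\min\{S-1,\lceil\ln(Sd)\rceil\},\quad G_0=\Big\lfloor\frac{S-1}{L_0}\Big\rfloor,\quad n=\min\{T,\lfloor n_1\rfloor\},\quad G=\min\{G_0,\lfloor T/n\rfloor\}.$$

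Then $L_0\ge2$ and $G_0=\Omega(1+S/\ln(Sd))$. We claim that some gadget with at most $L_0$ states has $\gamma\ge1/4$ and is $\big(n,\frac1{4\sqrt G}\big)$-hidden.

*Case $d\ge8L_0$.* Take $L=L_0$ and $p=4L/d\le1/2$. Chebyshev's inequality gives $\mathbb P(B<L)\le4L/(3L)^2\le2/9$. By (9),

$$\gamma\ge\frac{1-(1-2p)^d}2-\frac29\ge\frac{1-e^{-16}}2-\frac29\ge\frac14.$$

We also have

$$n_1\le\tfrac1{11}\,d^{L/(L+1)}\,G^{-1/(2L+2)}.$$

If $L=S-1$, this holds because $G=1$. Otherwise $L\ge\ln(Sd)\ge\ln(Gd)$, and the right side is at least $d/(11e)\ge d/30$. By (10),

$$\epsilon\le n\Big(\frac{4en}d\Big)^L\le\frac{(4e/11)^L}{11\sqrt G}\le\frac1{4\sqrt G}.$$

*Case $d<8L_0$.* Take $p=1$, and let $L$ be whichever of $\min\{L_0,d\}$ and $\min\{L_0,d\}-1$ has the parity of $d$. Then $L>d/8-1\ge\max\{2,n\}$. Equations (9) and (10) give $\gamma=1$ and $\epsilon=0$.

*Conclusion.* Lemma 5.2 gives $R_m^\star\ge n\sqrt G/52$. If $n=T$, this is $\Omega(T)$. Otherwise $n\ge n_1/2$. If in addition $G=G_0$, we obtain the third term of the theorem. In the remaining case $G=\lfloor T/n\rfloor<G_0$, which forces $L_0<S-1$ and hence $S>\ln d$. Then $n=\Omega(d)$, and $n\sqrt G\ge\sqrt{nT/2}=\Omega(\sqrt{dT})$. ∎

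### C.3 Proof of Theorem 5.4

*No follow-ups.* Take $L=2$, $f=(0,1)^\top$ and $P^-=I$, and let $P^+$ send both states to state $2$. The gap is $1$, and the gadget is $(n,0)$-hidden for all $n\le d$. Apply Lemma 5.2 with $G=1$ and $n=\min\{T,d\}$.

*One follow-up.* Let $L=S-1$ and $n_1=d^{1-1/(2L)}/(18L^2)$. If $n_1<1$, the claimed bound is at most a constant and follows from Theorem 5.1. Assume $n_1\ge1$, and set $n=\min\{T,\lfloor n_1\rfloor\}$ and $p=6L^2/d$. Then $np\le\frac13d^{-1/(2L)}\le\frac13$.

*The gadget.* Let $\pi$ be the uniform distribution on $[L]$, let $\Pi$ be the matrix of the cyclic shift $i\mapsto i+1$, and let $\alpha=1-1/L$. Define

$$W^+=\alpha\Pi+(1-\alpha)\mathbf 1\pi.$$

Its entries are at least $1/L^2$, and $\delta_1(W^+)^j=\alpha^j\delta_{j+1}+(1-\alpha^j)\pi$ for $j\le L-1$. Define a column vector $b$ by

$$b(j+1)=1-\alpha^{-j}\quad(0\le j\le L-2),\qquad b(L)=1+\sum_{j=0}^{L-2}\alpha^{-j}.$$

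Then $\pi b=1$, and $\|b\|_\infty\le3L$ because $\alpha^{-j}\le e$ for $j\le L-1$. Furthermore,

$$\delta_1(W^+)^jb=\alpha^j(1-\alpha^{-j})+(1-\alpha^j)=0\qquad(0\le j\le L-2).\tag{11}$$

With $\zeta=1/(6L^3)$, put

$$W^-=W^++\zeta\,b\,(\delta_1-\delta_2),\qquad P^\pm=(1-p)I+pW^\pm.$$

The matrix $W^-$ is stochastic, with entries at least $1/(2L^2)$. By (11) and induction,

$$\delta_1(W^-)^j=\delta_1(W^+)^j\qquad(0\le j\le L-1).\tag{12}$$

*The gap.* The stationary distribution of $P^+$ is $\pi$. Let $\pi^-$ be that of $P^-$. Then $(\pi-\pi^-)(W^--I)=\zeta(\delta_1-\delta_2)$. Taking $\ell_1$ norms gives $\|\pi-\pi^-\|_1\ge\zeta$. If $f$ is the indicator of $\{z:\pi(z)>\pi^-(z)\}$, then $(\pi-\pi^-)f\ge\zeta/2$.

All entries of $P^\pm$ are at least $p/(2L^2)$, so each step contracts total variation distance by a factor of at most $1-p/(2L)$. After $d$ steps, each chain is within $e^{-3L}\le1/(48L^3)=\zeta/8$ of its stationary distribution. Hence $\gamma\ge\zeta/4=1/(24L^3)$.

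*The information in a follow-up.* At age $1\le l\le n$, a unit has law $\mu_l^\pm=\mathbb E[\delta_1(W^\pm)^B]$ with $B\sim\operatorname{Bin}(l,p)$. By (12), the total variation distance between $\mu_l^+$ and $\mu_l^-$ is at most $\mathbb P(B\ge L)\le(lp)^L/L!$. Consequently $\|\mu_l^+-\mu_l^-\|_2^2\le2(lp)^{2L}/(L!)^2$. Every entry of $\mu_l^-$ is at least $\mathbb P(B\ge1)/(2L^2)\ge lp/(4L^2)$. Therefore

$$\mathrm{KL}(\mu_l^+\,\|\,\mu_l^-)\le\sum_z\frac{(\mu_l^+(z)-\mu_l^-(z))^2}{\mu_l^-(z)}\le8(np)^{2L-1}.$$

Whenever the tester inspects a unit, it has seen nothing of that unit beyond its starting state. Given the transcript so far, the observation thus has law $\mu_l^\pm$, however the age $l$ was chosen. There are at most $n$ inspections. By the chain rule, the divergence between the two transcript laws is at most

$$8n(np)^{2L-1}\le\frac8{18L^2\,3^{2L-1}}\le\frac18.$$

By Pinsker's inequality the gadget is $(n,1/4)$-hidden. Lemma 5.2 with $G=1$ now gives

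$$R_1^\star\ge\frac n{13\cdot24L^3}=\Omega\big(S^{-5}\min\{T,\ d^{1-1/(2S-2)}\}\big).\qquad∎$$
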